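# How Long Does $\ell_3$-norm Blind Detection Stall? An Iteration Lower Bound for Random Starts in the Signal Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing an $\ell_3$-norm over the Stiefel manifold lets a base station with $M$ antennas separate $K$ users without estimating the channel. Xue, Shen, Lau, Zhang and Letaief proposed a parameter-free iteration for this problem and bounded its rate of approach to stationarity. We bound from below the number of iterations it needs to detect anything.

We assume an i.i.d. Bernoulli–Gaussian channel, equal received powers and orthonormal data. The sparsity level $\theta\in(0,1)$ and noise variance $\sigma^2\ge0$ are fixed, and $K\to\infty$. The iteration runs in the signal subspace from a uniformly random start, which is the original algorithm when the frame length equals $K$. Let
$$J^*=\frac{(\theta+\sigma^2)^2}{\theta(1-\theta)}\,\frac{K}{\log K}.$$
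If $M\ge K^2\log^2K$, then with high probability all squared correlations with the users' data remain $O(\log K/K)$ for $\min\{(1-\epsilon)J^*,\,c\sqrt{M/(K\log M)}\}$ iterations. If $M\ge K^3$ and $0<\tau<1$, then on a typical channel one run detects some user within $\tau J^*$ iterations with probability $K^{2-2/\tau+o(1)}$. Hence, for fixed $r>0$, the fastest of $K^r$ runs first detects a user after $(\frac{2}{2+r}+o(1))J^*$ iterations. For a single run, we prove no high-probability upper bound on the detection time.

## I. Introduction

Massive MIMO channels are often sparse in the angular domain, so the data can be recovered by factorizing the received signal [2]. Xue et al. [1] cast this task as $\ell_3$-norm maximization over the Stiefel manifold. Their guarantee for the global maximizer requires on the order of $K^{5/2}\log^4K$ antennas. Their algorithm repeatedly replaces the current point by the polar factor of the gradient, and its smallest first-order optimality gap after $j$ steps is $O(1/j)$. The gap measures stationarity rather than detection. Since the reported simulations need only a few dozen steps, one might hope for a detection guarantee with an iteration count polylogarithmic in $K$. We show that no such guarantee exists.

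The algorithm is a generalized power method [3], closely related to the dictionary learning methods of [4], [5]. The random-start analyses in [5], [6] concern one vector on a sphere. On the full orthogonal group, Jin [7] classified the local maximizers of the $\ell_4$-norm, which does not determine a running time. For independent component analysis, the lower bounds in [8], [9] concern the sample size. Frank–Wolfe lower bounds such as [10] concern worst-case convex minimization. To our knowledge, no lower bound was known for the full polar iteration from a random start.

The scalar mechanism behind our result is familiar. A small correlation $w$ obeys $\dot w\propto w^3$, so its escape time is set by its initial value [11]. With several components, the largest initial correlation escapes first [12], [13]. Those works use fresh samples at each step and far fewer components than dimensions. Here the same received frame is reused, and $K$ orthonormal columns fill a $K$-dimensional space. The correction imposed by orthogonality then has the same Frobenius norm as the cubic drift itself, and controlling it is the main difficulty.

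We make three contributions under the model of Section II.

- **Iteration Lower Bound:** For $M\ge K^2\log^2K$, the largest correlation with the data stays at the order of a random guess for polynomially many iterations. For every antenna number covered by the recovery theorems of [1], the count is at least of order $K^{3/4}$. For $M\ge K^3$, it is at least $(1-o(1))J^*$.
- **Exact Constant under Restarts:** For $M\ge K^3$, we determine the exponent of the probability of early detection. The earliest detection time among $K^r$ runs follows to first order, and it approaches $J^*$ as $r\downarrow0$.
- **Entrywise Decoupling:** During the stall, the $K^2$ correlations approximately follow separate scalar recursions. The proof treats the trajectory as an odd Lipschitz function of its starting point. Lipschitz dependence on random inputs has been used to prove algorithmic barriers elsewhere, for example in [14].

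Section II fixes the model, and Section III states the main results. Section IV analyzes the iteration, and Section V concludes. The proofs are in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The norms $\|\cdot\|_4$ and $\|\cdot\|_\infty$ are entrywise, and $\odot$ is the entrywise product. Lipschitz constants of matrix maps refer to $\|\cdot\|_F$. Logarithms are natural. The positive constants $c_0,C_0$ depend only on $\theta,\sigma$, while $c,C$ may also depend on the other fixed parameters of a statement. Their values may change between lines. Throughout, $K$ is sufficiently large in terms of these parameters.

## II. System Model

### A. Signal Model

We use the model analyzed in [1], with unit transmit powers and large-scale gains:
$$\bar Y=\bar HX+\bar Z,\qquad X\in\mathbb C^{K\times T},\quad XX^H=I_K.$$
Each entry of $\bar H\in\mathbb C^{M\times K}$ is a Bernoulli$(\theta)$ variable times a $\mathcal{CN}(0,1)$ variable. The entries of $\bar Z$ are $\mathcal{CN}(0,\sigma^2)$. All these variables are independent, and $\theta\in(0,1)$ and $\sigma\ge0$ are fixed.

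### B. The Parameter-free Algorithm

To maximize $\sum_{n,k}|(\bar YA)_{nk}|^3$ subject to $A^HA=I_K$, the algorithm of [1] iterates
$$A^{j+1}=\mathrm{Polar}\big(\bar Y^H(|\bar YA^j|\odot\bar YA^j)\big).\tag{1}$$
When $T=K$, we draw $A^0$ from Haar measure, independently of the received signal.

When $T>K$, we give the receiver the row space of $X$. It projects $\bar Y$ onto that space and starts from a uniformly random frame in the range of $X^H$. If $\sigma=0$ and $\bar H$ has full column rank, this space is observable and the projection changes nothing. We do not treat starts outside it.

In both cases $A^j=X^HW^j$, where $W^0$ is Haar on the unitary group $U(K)$. The matrices $W^j$ follow (1) with $\bar Y$ replaced by $\bar YX^H$. The rows $y_1,\dots,y_M$ of this matrix are i.i.d. Given its Bernoulli pattern $b$, a row is circular Gaussian with covariance
$$\Sigma=\mathrm{diag}(b)+\sigma^2I_K.$$

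### C. Measure of Progress

**Definition 1.** (Overlap) The overlap of an iterate is $\omega(A^j)=\|XA^j\|_\infty^2=\|W^j\|_\infty^2$. For $\delta\in(0,1)$, the *first detection time* $J_\delta$ is the least $j$ with $\omega(A^j)>1-\delta$.

The overlap is unaffected by the phase-permutation ambiguity. Every phase-permutation matrix $\Xi$ satisfies
$$\tfrac1K\|A^j\Xi-X^H\|_F^2\ge2-2\sqrt{\omega(A^j)},$$
so a small overlap also means a large error in the metric of [1]. We write
$$s=\theta+\sigma^2,\quad \beta=\frac{\theta(1-\theta)}{2s^2},\quad h=\frac{\log K}{K},\quad J^*=\frac1{2\beta h},$$
$$\varepsilon_M=\sqrt{\frac{K\log M}{M}},\qquad \rho=\frac{h}{(\log K)^{1/3}}+\varepsilon_M.$$
Finally, let
$$\varphi_j(w)=\frac{w}{\sqrt{1-\beta j|w|^2}},$$
applied entrywise to matrices, with $|\varphi_j(w)|=\infty$ when $\beta j|w|^2\ge1$.

## III. Limits on the Number of Iterations

Both theorems hold on an event $\mathcal H$ for $(\bar H,\bar Z)$, defined in Lemma 8, of probability at least $1-1/M$. Their probabilities refer to the random start, and the estimates are uniform over $\mathcal H$.

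### A. Lower Bound

**Theorem 2.** (Stalling) Let $M\ge K^2\log^2K$ and fix $\epsilon\in(0,1)$. There are $c,C>0$ such that, on $\mathcal H$, the following holds with probability $1-O(K^{-\epsilon})$. For all
$$j\le\min\Big\{(1-\epsilon)J^*,\ c\sqrt{\frac{M}{K\log M}}\Big\},\tag{2}$$
we have $\omega(A^j)\le Ch$ and
$$\|W^j-\varphi_j(W^0)\|_\infty\le C\big(j\varepsilon_M+(\log K)^{-1/3}\big)\sqrt h.\tag{3}$$
If $M\ge K^3$, then in probability, uniformly over $j\le(1-\epsilon)J^*$,
$$\omega(A^j)=\frac{2+o(1)}{1-j/J^*}\,\frac{\log K}{K}.\tag{4}$$

*Proof:* See Appendix D.

**Remark 3.** At the antenna scale $M\asymp K^{5/2}\log^4K$ of [1], the bound (2) has order $K^{3/4}\log^{3/2}K$. Adding antennas or removing the noise does not remove the stall. The constant in $J^*$ grows as $\sigma^4$ for large noise and diverges as $\theta\to1$.

**Remark 4.** Theorem 2 is consistent with the bound of order $MK/(j+1)$ on the optimality gap in [1]. Appendix D shows that this gap is $O(MK\rho^2)$ throughout (2), including at $j=0$. Thus the random start already has a gap that the $O(1/j)$ bound certifies only after order $\rho^{-2}$ steps.

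### B. Sharpness of the Constant

**Theorem 5.** (Early detection and restarts) Let $M\ge K^3$ and fix $\delta\in(0,1)$. On $\mathcal H$, the following statements hold.

1. For every fixed $\tau\in(0,1)$,
$$\Pr[J_\delta\le\tau J^*]=K^{2-2/\tau+o(1)}.$$
2. Fix $r>0$ and run the algorithm from $\lceil K^r\rceil$ independent starts on the same received signal. The smallest first detection time, divided by $J^*$, converges in probability to $2/(2+r)$.

**Remark 6.** Polynomially many restarts shorten the stall by only a constant factor. Conversely, for arbitrarily small $r>0$, one of $K^r$ runs detects a user before time $J^*$ with high probability. The leading term does not depend on $\delta$, because almost all the time is spent at overlaps of order $\log K/K$.

## IV. Analysis of the Parameter-free Algorithm

### A. Decomposition of the Gradient

For $x\in\mathbb C^K$, define
$$\hat g(x)=\frac{1}{\Gamma(5/2)s^{3/2}M}\sum_{n=1}^M y_n^H|y_nx|\,y_nx,\qquad g(x)=\mathbb E\hat g(x).$$
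Let $N(x)=|x|^2\odot x$. Vector maps act on matrices column by column, so $W^{j+1}=\mathrm{Polar}(\hat g(W^j))$.

**Lemma 7.** (Population gradient) On the unit sphere, write $g(x)=x+\beta N(x)+S_0(x)$. If two unit vectors $x,x'$ both satisfy $\|\cdot\|_4^2\le\alpha_4$ and $\|\cdot\|_\infty\le\alpha_\infty$, then
$$\|S_0(x)-S_0(x')\|\le C_0\alpha_4\alpha_\infty\|x-x'\|.$$

*Proof:* See Appendix A.

**Lemma 8.** (Finite arrays) If $M\ge K^2\log^2K$, there is an event $\mathcal H$ of probability at least $1-1/M$ on which $S_1=\hat g-g$ is $C_0\varepsilon_M$-Lipschitz on the unit ball.

*Proof:* See Appendix B.

With $S=S_0+S_1$ and $R=\beta N+S$, the update is
$$W\mapsto\mathrm{Polar}(W+R(W)).\tag{5}$$

### B. Decoupling of the Entries

We also need a comparison process in which the cubic drift of one entry is switched off. A *mask* is either empty or a single entry. Let $\tilde N$ equal $N$ with the masked entry set to zero, and put $\tilde R=\beta\tilde N+S$. The *masked update* is (5) with $\tilde R$ in place of $R$. The map $\tilde\varphi_j$ fixes the masked entry and applies $\varphi_j$ to the others. The empty mask gives the actual algorithm.

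**Proposition 9.** (Decoupling) Let $M\ge K^2\log^2K$, assume $\mathcal H$, and fix $\Lambda,p\ge1$. There are $c,C>0$ such that, for each mask, the masked trajectory has the following property with probability at least $1-K^{-p}$. For every $j\le\min\{J^*,c/\varepsilon_M\}$ with $\|\tilde\varphi_j(W^0)\|_\infty^2\le\Lambda h/4$:

1. $\|W^j\|_\infty^2\le\Lambda h$ and $\|W^j-\tilde\varphi_j(W^0)\|_\infty\le Cj\rho\sqrt h$.
2. $\|\tilde R(W^j)\|\le C\rho$.
3. $\|W^{j+1}-W^j-\frac\beta2\tilde N(W^j)\|_\infty\le C\rho\sqrt h$.

*Proof:* See Appendix C.

### C. Growth of One Large Entry

Proposition 9 stops applying when an entry grows beyond order $\sqrt h$. The next lemma follows one such entry until detection.

**Lemma 10.** (One-step comparison) Let $M\ge K^3$, assume $\mathcal H$, and fix $\Lambda\ge1$ and $\delta\in(0,1)$. For $W,V\in U(K)$ and an entry $e$, put
$$a=|W_e|,\qquad m=\max_{f\ne e}|W_f|,\qquad D=\|W-V\|_F.$$
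Update $W$ by (5) and $V$ by the update masked at $e$, and mark the new quantities by $+$. Suppose that
$$h\le a^2\le1-\delta,\qquad \max\{m^2,\|V\|_\infty^2\}\le\Lambda h,$$
$$\|\tilde R(V)\|\le h,\qquad \|V^+-V\|_\infty\le\Lambda h^{3/2}.$$
Then
$$D^+\le(1+Ch)D+Ca^3,\tag{6}$$
$$a^+\ge a+c_0\delta a^3-Ch(a+D),\tag{7}$$
$$m^+\le(1+C_0a^4)m+Ch(a+D).\tag{8}$$
The constants $c_0,C_0$ do not depend on $\Lambda$ or $\delta$.

*Proof:* See Appendix E. Theorem 5 is deduced in Appendix F.

## V. Conclusions

In the equal-power Bernoulli–Gaussian model with $M\ge K^3$, the $\ell_3$-norm iteration started at random in the signal subspace needs at least $(1-o(1))J^*$ steps to detect a user. With polynomially many restarts, we determined the first detection time to leading order. These results are asymptotic and do not conflict with short running times at small $K$.

We have not proved that a single run succeeds with high probability at time $(1+o(1))J^*$, nor bounded from above the time to detect all users. Unequal powers and starts outside the signal subspace also remain open.

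## Appendix

### A. Proof of Lemma 7

For unit $x$, put
$$\Delta=\Sigma-sI=\mathrm{diag}(b_i-\theta),\qquad q=x^H\Delta x,\qquad Q=x^H\Sigma x=s+q.$$
Gaussian regression, conditionally on $b$, gives $g(x)=s^{-3/2}\mathbb E[\sqrt Q\,\Sigma x]$. Write
$$\sqrt Q=\sqrt s+\frac q{2\sqrt s}+\psi(q),\qquad \psi(q)=-\frac{(\sqrt Q-\sqrt s)^2}{2\sqrt s}.$$
Since $\mathbb E\Delta=0$ and $\mathbb E[q\Delta x]=\theta(1-\theta)N(x)$, we obtain
$$S_0(x)=s^{-3/2}\mathbb E[\psi(q)\Sigma x].\tag{9}$$
We have $|\psi(q)|\le C_0q^2$, $|\psi'(q)|\le C_0|q|/\sqrt Q$ and $\|\Sigma x\|\le C_0\sqrt Q$. Independence of the $b_i$ gives
$$\mathbb Eq^2\le\|x\|_4^4,\qquad \mathbb Eq^4\le3\|x\|_4^8,\qquad \mathbb E|z^H\Delta x|^2\le\|z\odot x\|^2.\tag{10}$$

Along a smooth path on the sphere, $\dot q=2\,\mathrm{Re}(x^H\Delta\dot x)$. The derivative of (9) therefore has norm at most
$$C_0\big(\mathbb Eq^2\,\|\dot x\|+\mathbb E|q\dot q|\big)\le C_0\|x\|_4^2\|x\|_\infty\|\dot x\|,$$
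by Cauchy–Schwarz, (10) and $\|x\|_4^2\le\|x\|_\infty$. Points with $Q=0$ cause no difficulty, since $x\mapsto\sqrt Q\,\Sigma x$ is continuously differentiable.

If $\mathrm{Re}(x^Hx')\ge0$, integrate along the normalized segment from $x$ to $x'$. Normalization increases its length and the relevant norms by at most a factor $\sqrt2$. Otherwise $\|x-x'\|\ge\sqrt2$, and the claim follows from $\|S_0(x)\|\le C_0\|x\|_4^4$ and the same bound for $x'$. ∎

### B. Proof of Lemma 8

Let $F(z)=|z|z$ on $\mathbb C$. Its real derivative $dF(z)$ has norm at most $2|z|$ and is Lipschitz in $z$. For $x,u,v$ in the unit ball, set
$$\xi(y)=\mathrm{Re}\big(\overline{yu}\;dF(yx)[yv]\big).$$
It suffices to bound $|M^{-1}\sum_n\xi(y_n)-\mathbb E\xi|$ by $C_0\varepsilon_M$, uniformly in $(x,u,v)$.

Let $\ell^2=10(1+\sigma^2)K\log M$. Then $\Pr[\|y\|>\ell]\le M^{-4}$. Replacing $\xi$ by $\xi'=\xi\mathbf 1\{\|y\|\le\ell\}$ changes no sample except with probability $M^{-3}$, and it changes the mean by at most $C_0M^{-2}$.

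For $\|u\|\le1$ and integers $k\ge1$, we have $\mathbb E|yu|^{2k}\le(1+\sigma^2)^kk!$. Hölder's inequality thus gives, for $k\ge2$,
$$\mathbb E|\xi'|^k\le2^k\ell^{k-2}\,\mathbb E\big[|yx|^2|yu|^k|yv|^k\big]\le C_0^k\ell^{k-2}k!.$$
By Bernstein's inequality [15, Thm. 2.10], the empirical mean of $\xi'$ deviates from its expectation by more than $C_0(\sqrt{t/M}+\ell t/M)$ with probability at most $2e^{-t}$.

Take $t=C_0K\log M$ and a union bound over $M^{-2}$-nets of the three balls, giving at most $(3M^2)^{6K}$ triples. Since $\xi'$ is $C_0\ell^3$-Lipschitz in $(x,u,v)$, the uniform deviation is at most
$$C_0\Big(\varepsilon_M+\frac{(K\log M)^{3/2}}M\Big).$$
The assumption on $M$ gives $K\log M\le4\sqrt M$, so this is at most $C_0\varepsilon_M$. ∎

### C. Proof of Proposition 9

We use three standard facts.

**(F1)** A real $L$-Lipschitz function $F$ of a Haar unitary matrix satisfies $\Pr[|F-\mathbb EF|>t]\le2e^{-c_*Kt^2/L^2}$, with $c_*>0$ absolute [16]. An odd $L$-Lipschitz map from a Borel set $\Omega=-\Omega\subset U(K)$ into a Euclidean space has an odd $L$-Lipschitz extension: apply Kirszbraun's theorem and take the odd part. The extension has mean zero. For such a complex-valued map,
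$$\Pr[\Omega\cap\{|F|>t\}]\le4e^{-c_*Kt^2/(2L^2)}.\tag{11}$$

**(F2)** Nonsingular square matrices satisfy [17]
$$\|\mathrm{Polar}(B)-\mathrm{Polar}(B')\|_F\le\frac{2\|B-B'\|_F}{\sigma_{\min}(B)+\sigma_{\min}(B')}.$$

**(F3)** Suppose that the singular values of $B$ lie in a fixed compact subinterval of $(0,\infty)$. For $\|\cdot\|_\circ$ either the Frobenius or the spectral norm,
$$\|d\,\mathrm{Polar}(B)[E]\|_\circ\le C\|E\|_\circ,\qquad \|d^2\mathrm{Polar}(B)[E,E']\|_\circ\le C\|E\|_\circ\|E'\|,$$
where $C$ depends only on the interval. This follows by writing $(B^HB)^{-1/2}$ as a Cauchy integral of resolvents and differentiating. In particular, for unitary $W$ and $\|E\|\le1/2$,
$$\big\|\mathrm{Polar}(W+E)-W-\tfrac12(E-WE^HW)\big\|\le C\|E\|^2.\tag{12}$$

**Step 1: Good states.** For constants $C_1,C_2$ chosen below, consider the following conditions on $W\in U(K)$.

- (G1) $\|W\|_\infty^2\le\Lambda h$.
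- (G2) Every row and column has $\|\cdot\|_4^4\le C_1/K$.
- (G3) $\|\tilde R(W)\|\le C_2\rho$.

Let $\mathcal G'$ be the set defined by (G1) and (G2), and $\mathcal G$ the set defined by all three. By Lemmas 7 and 8, $S$ is $C_0\rho$-Lipschitz on $\mathcal G'$ for large $K$, because $\sqrt{h/K}=o(\rho)$.

For $W,W'\in\mathcal G'$, put $\zeta_{ik}=\max\{|W_{ik}|^2,|W'_{ik}|^2\}$. Then
$$|N(W)_{ik}-N(W')_{ik}|\le3\zeta_{ik}|W_{ik}-W'_{ik}|.$$
The row and column sums of $\zeta_{ik}^2$ are at most $2C_1/K$. For $u,v$ in the unit ball, Cauchy–Schwarz therefore gives
$$|u^H(\tilde N(W)-\tilde N(W'))v|\le3\min\Big\{\Lambda h,\sqrt{\tfrac{2C_1}K}\|u\|_\infty,\sqrt{\tfrac{2C_1}K}\|v\|_\infty\Big\}\|W-W'\|_F.\tag{13}$$

**Step 2: Dependence on the start.** By (F2), the masked update has Lipschitz constant at most
$$\frac{1+3\beta\Lambda h+C_0\rho}{1-C_2\rho}$$
on $\mathcal G$. In the time range considered, $\beta hj\le1/2$ and $j\rho\le c+o(1)$. Take $c\le1/(2C_0+4C_2)$.

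Let $\Omega_j$ be the set of starts for which $W^0,\dots,W^{j-1}\in\mathcal G$, with $\Omega_0=U(K)$. The update is odd, so $\Omega_j=-\Omega_j$. On $\Omega_j$, the map $W^0\mapsto W^j$ is odd and $L$-Lipschitz, where
$$L=e^{1+3\Lambda/2}.$$
This constant does not depend on $C_1$ or $C_2$. We may therefore choose those two constants in terms of $L$, and choose $c$ last.

**Step 3: Verification of (G2).** Extend $W^j$ from $\Omega_j$ as in (F1). Each entry of the extension has fourth moment $O(L^4/K^2)$. The $\ell_4$-norm of a row or column is thus an $L$-Lipschitz function with mean $O(LK^{-1/4})$. Take $C_1$ to be a sufficiently large multiple of $L^4$. By (F1), the probability that $\Omega_j$ holds and $W^j$ violates (G2) is $e^{-\Omega(\sqrt K)}$.

**Step 4: Verification of (G3).** Work on the symmetric set $\Omega_j\cap\{W^j\in\mathcal G'\}$. The unit ball of any norm on $\mathbb C^n$ has a $1/4$-net, in that norm, of size at most $9^{2n}$. The supremum of $|u^HEv|$ over two such balls is at most twice its maximum over the nets.

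Apply (11) to $u^HS(W^j)v$ on Euclidean nets. This gives $\|S(W^j)\|\le C_0L\rho$ except with probability $e^{-K}$.

For $\tilde N(W^j)$, split each unit vector into a flat part, whose entries have modulus at most $\sqrt h$, and a sparse part with at most $K/\log K$ nonzero entries.

- If one of $u,v$ is flat, (13) shows that $u^H\tilde N(W^j)v$ has Lipschitz constant $Ch/\sqrt{\log K}$. The nets have $e^{O(K)}$ points. By (11), the supremum over these pairs is at most $Ch/\sqrt{\log K}$.
- If both are sparse, the Lipschitz constant is $Ch$. The supports and nets together give $\exp(O(K\log\log K/\log K))$ choices. The supremum is therefore at most $Ch\sqrt{\log\log K/\log K}$.

Both bounds fail with probability at most $e^{-K/\log K}$, and both are $o(\rho)$. Hence (G3) holds with $C_2=C_0L+1$.

**Step 5: The correction due to orthogonality.** Define the odd map
$$E(W)=\tfrac12\big(S(W)-W\tilde R(W)^HW\big).$$
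Each of its entries is $C\rho$-Lipschitz on $\mathcal G$. To see this, expand the difference of the triple product at $W$ and $W'$ into three terms. The two terms in which an outer factor changes are controlled by (G3). The $(i,k)$ entry of the remaining term has modulus
$$|u^H(\tilde R(W)-\tilde R(W'))v|,\qquad u=We_k,\quad v=W'^He_i.$$
Since $\|u\|_\infty\le\sqrt{\Lambda h}$, this is at most $C\rho\|W-W'\|_F$ by (13) and the Lipschitz bound on $S$.

Applying (11) on $\Omega_{j+1}$ gives $\|E(W^j)\|_\infty\le C\rho\sqrt h$, except with probability $K^{-p-2}$. Also, $\rho\le\sqrt h$. Together with (12) and (G3), this gives assertion 3 at time $j$.

There are at most $K$ times to consider. By a union bound and induction, with probability at least $1-K^{-p}$, assertions 2 and 3 hold at every time up to which (G1) has held.

**Step 6: The scalar recursion.** The function $t\mapsto\varphi_t(w)$ solves $\dot z=\frac\beta2|z|^2z$. While $|z|^2\le\Lambda h$, it satisfies the recursion $z^+=z+\frac\beta2|z|^2z$ with error $O(h^{5/2})$. This recursion is $(1+\frac32\beta\Lambda h)$-Lipschitz on that disc. For the masked entry, the recursion is the identity.

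If (G1) holds before time $j$, assertion 3 and the discrete Gronwall inequality give
$$\|W^j-\tilde\varphi_j(W^0)\|_\infty\le Cj\rho\sqrt h.$$
Decrease $c$ so that the right side is at most $\frac12\sqrt{\Lambda h}$. This changes no earlier constant. The hypothesis on $\tilde\varphi_j(W^0)$ then gives (G1) at time $j$. That hypothesis also holds at all earlier times, so induction completes the proof. ∎

### D. Proof of Theorem 2 and Remark 4

For distinct entries $e,f$ of a Haar unitary matrix and $t\in(0,1)$,
$$\Pr[|W^0_e|^2>t]=(1-t)^{K-1},\qquad \Pr\big[|W^0_f|^2>t\,\big|\,W^0_e\big]\le(1-t)^{K-2}.\tag{14}$$
For the second bound, condition on the column containing $e$. Any other column is uniform on the unit sphere of its orthogonal complement. If $e$ and $f$ share a column, use rows instead.

By (14), $\|W^0\|_\infty^2\le(2+\epsilon)h$ with probability $1-O(K^{-\epsilon})$. On this event, for $j\le(1-\epsilon)J^*$,
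$$1-\beta j\|W^0\|_\infty^2\ge\epsilon/2,\qquad \|\varphi_j(W^0)\|_\infty^2\le6h/\epsilon.$$
Proposition 9 with the empty mask and $\Lambda=24/\epsilon$ gives the overlap bound and (3).

If $M\ge K^3$, then $\varepsilon_M=O(h/\sqrt{\log K})$. The second restriction in (2) is then inactive, and the error in (3) is $o(\sqrt h)$. The first and second moment methods applied to (14) give $\|W^0\|_\infty^2/h\to2$ in probability, a known fact [18]. This proves (4).

For Remark 4, put $F=(W^j)^HR(W^j)$ and $P=\mathrm{Polar}(I+F)$. The optimality gap of [1] is a constant multiple of $M$ times
$$\mathrm{Re}\,\mathrm{tr}\big((P-I)^H(I+F)\big)=-\tfrac12\|P-I\|_F^2+\mathrm{Re}\,\mathrm{tr}\big((P-I)^HF\big)\le\tfrac12\|F\|_F^2.$$
Assertion 2 of Proposition 9 bounds this by $CK\rho^2$. ∎

### E. Proof of Lemma 10

Take $e=(1,1)$ for notation. Write $w=W_{11}$, $x=We_1$ and $v=Ve_1$.

**Step 1: Isolating the large entry.** By (9), $S_0(x)=\gamma(x)x+\nu(x)$, where
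$$\gamma(x)=\frac{\mathbb E\sqrt Q}{\sqrt s}-1,\qquad \nu(x)=s^{-3/2}\mathbb E[\psi(q)\Delta x].$$
We have $\|x\|_4^4\le a^4+m^2$. By (10) and Cauchy–Schwarz, $|\gamma(x)|\le C_0(a^4+m^2)$, and the part of $\nu(x)$ outside its first coordinate has norm at most $C_0(a^4+m^2)m$. Similarly, $|\gamma(v)|\le Ch$ and $\|\nu(v)\|\le Ch^{3/2}$.

The first coordinate of $\beta N(x)+\nu(x)$ equals $\mu w$, where
$$\mu=\frac{\theta(1-\theta)}{s^{3/2}}\,\mathbb E\big[\sqrt{Q'+a^2}-\sqrt{Q'}\big],\qquad Q'=\sigma^2+\sum_{i>1}b_i|x_i|^2.$$
This formula gives $c_0a^2\le\mu\le C_0$. The bound $|\nu(x)_1|\le C_0(a^4+m^2)a$ also gives $\mu\le Ca^2$.

Put $\alpha=\gamma(x)-\gamma(v)$. Then $|\alpha|\le Ca^2$. Moreover, $c_0\le1+\alpha\le2$, since $s/\sqrt{1+\sigma^2}\le\mathbb E\sqrt Q\le\sqrt s$.

The differences between $W$ and $V$ in $\tilde N$, in $S_1$, and in the other columns of $S_0$ have Frobenius norm at most $ChD$. Here we use Lemmas 7 and 8 and $\varepsilon_M\le h$. Since $h^{3/2}\le ha$, it follows that
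$$R(W)-\tilde R(V)=(\alpha x+\mu we_1)e_1^T+Z,\qquad \|Z\|_F\le Ch(a+D)+C_0a^4m.$$

**Step 2: Separating the polar factors.** Write $W^HR(W)=F_0+F_1+Z'$, where
$$F_0=W^H(\alpha x+\mu we_1)e_1^T,\qquad F_1=V^H\tilde R(V).$$
Then $\|F_0\|_F\le\min\{C_0,Ca\}$, $\|F_1\|\le h$ and $\|Z'\|_F\le\|Z\|_F+hD$. The last quantity is $o(1)$, since $D\le2\sqrt K$.

For $t\in[0,1]$, the matrix $I+tF_0$ is a bounded rank-one perturbation of $I$, with determinant $1+t(\alpha+\mu a^2)\ge c_0$. Its singular values therefore lie in an interval $[c_0,C_0]$. With $\mathcal P(F)=\mathrm{Polar}(I+F)$, fact (F3) gives
$$\|\mathcal P(F_0+F_1+Z')-\mathcal P(F_0)-\mathcal P(F_1)+I\|_F\le C_0\big(\|Z'\|_F+\|F_0\|_F\|F_1\|\big).$$
Also, $W(\mathcal P(F_1)-I)$ differs from $V^+-V$ by at most $C_0hD$ in Frobenius norm. Setting $W^\sharp=W\mathcal P(F_0)$, we obtain
$$W^+=W^\sharp+(V^+-V)+E,\qquad \|E\|_F\le Ch(a+D)+C_0a^4m.\tag{15}$$

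**Step 3: Computing $W^\sharp$.** For this calculation, multiply the first column by a phase so that $w=a$. Put $\bar a=\sqrt{1-a^2}$. Unitarity gives
$$W=\begin{pmatrix}a&\bar az_2^H\\ \bar az_1&U-az_1z_2^H\end{pmatrix},$$
with unit vectors $z_1,z_2$ satisfying $Uz_2=0$ and $z_1^HU=0$. Thus $W$ is the orthogonal sum of a $2\times2$ reflection and an isometry. Adding $(\alpha x+\mu ae_1)e_1^T$ changes only the reflection, to
$$\begin{pmatrix}(1+\alpha+\mu)a&\bar a\\(1+\alpha)\bar a&-a\end{pmatrix}.$$
This matrix has negative determinant. Its polar factor is the reflection whose first column $(a',\bar a')$ is proportional to $((1+\kappa)a,\bar a)$, where $\kappa=\mu/(2+\alpha)$. Hence
$$a'^2-a^2=\frac{\bar a^2a^2(2\kappa+\kappa^2)}{1+(2\kappa+\kappa^2)a^2}.$$
Since $c_0a^2\le\kappa\le\min\{C_0,Ca^2\}$ and $a\le a'\le(1+\kappa)a$, we get
$$c_0\delta a^3\le a'-a\le Ca^3,\qquad 0\le\bar a-\bar a'\le Ca^4.$$

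The matrix $W^\sharp$ is obtained from $W$ by replacing $(a,\bar a)$ with $(a',\bar a')$. Thus $\|W^\sharp-W\|_F\le Ca^3$. The other entries of the first row and column shrink. Every remaining entry changes by at most $(a'-a)m^2/\bar a^2\le Cha$.

Substituting these bounds into (15) proves (6)–(8). In (7), the term $C_0a^4m$ is absorbed by halving $c_0$, because $m=o(1)$. ∎

### F. Proof of Theorem 5

Here $\rho=o(h)$. Proposition 9 therefore applies up to time $J^*$, with errors $o(\sqrt h)$ in assertion 1 and $o(h^{3/2})$ in assertion 3.

**Step 1: Upper bound on the probability.** Fix $\lambda\in(2,2/\tau)$. If $\|W^0\|_\infty^2\le\lambda h$, then for $j\le\tau J^*$,
$$\|\varphi_j(W^0)\|_\infty^2\le\frac{\lambda h}{1-\tau\lambda/2}.$$
Proposition 9 excludes detection on this event, apart from probability $K^{-p}$. Taking $p>2/\tau$ and using (14) gives $\Pr[J_\delta\le\tau J^*]\le K^{2-\lambda+o(1)}$. Now let $\lambda\uparrow2/\tau$.

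**Step 2: Starts with one leading entry.** Fix $2<\lambda'<2/\tau<\lambda$. Let $\mathcal E_e$ be the event
$$\lambda h\le|W^0_e|^2\le2\lambda h,\qquad \max_{f\ne e}|W^0_f|^2\le\lambda'h.$$
These $K^2$ events are disjoint. By (14), their union has probability $K^{2-\lambda+o(1)}$. We show that $J_\delta\le\tau J^*$ on this union, outside the exceptional events of $K^2+1$ applications of Proposition 9. With $p=\lambda+1$, those events are negligible.

On $\mathcal E_e$, let $V^j$ be the trajectory masked at $e$, with $V^0=W^0$. Put
$$\Lambda_1=4\max\Big\{2\lambda,\frac{\lambda'}{1-\tau\lambda'/2}\Big\}.$$
For $j\le\tau J^*$, Proposition 9 gives
$$\|V^j\|_\infty^2\le\Lambda_1h,\qquad \|\tilde R(V^j)\|\le h,\qquad \|V^{j+1}-V^j\|_\infty\le\beta\Lambda_1^{3/2}h^{3/2}.$$
With $c_0,C_0$ from Lemma 10, set
$$\kappa_0=\min\{1,\beta/4,c_0\delta/2\},\qquad \Lambda_2=4e^{2C_0/\kappa_0}\Lambda_1+\beta\Lambda_1^{3/2}.$$
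We apply Lemma 10 with $\Lambda=\Lambda_2$ and write $a_j,m_j,D_j$ for its quantities at time $j$. Finally, let $\Lambda_3\ge\Lambda_1$ be a large constant. The constants $C$ below do not depend on $\Lambda_3$.

**Step 3: The slow phase.** Let $j_1$ be the first time at which $|\varphi_j(W^0_e)|^2\ge\Lambda_3h$. The reciprocal of this squared modulus decreases by $\beta$ at each step. Hence $j_1\le2J^*/\lambda$, and the squared modulus at $j_1$ is at most $2\Lambda_3h$.

Apply Proposition 9 with the empty mask and $\Lambda=8\Lambda_3$. For $j\le j_1$, it gives $a_j^2\ge h$ and $m_j^2\le\Lambda_1h$. It also gives $a_{j_1}^2\ge\Lambda_3h/2$ and, for $j<j_1$,
$$a_{j+1}\ge a_j+\kappa_0a_j^3.\tag{16}$$

**Step 4: The fast phase.** We claim that (16) and $m_{j+1}^2\le\Lambda_2h$ continue to hold as long as $a_j^2\le1-\delta$ and $j\le\tau J^*$. Suppose they hold at all times before some such $j\ge j_1$.

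By (16), $\sum_{i<j}a_i^3\le a_j/\kappa_0$. Since $D_0=0$ and $hj\le1/(2\beta)$, inequality (6) gives $D_j\le Ca_j$. The error term in (7) is thus at most $Cha_j\le Ca_j^3/\Lambda_3$. For large $\Lambda_3$, this proves (16) at time $j$.

Since $\kappa_0a_i^2\le1$, inequality (16) implies, for $i\le j$,
$$\frac1{a_i}-\frac1{a_{i+1}}\ge\frac{\kappa_0a_i}2,\qquad \frac1{a_i^2}-\frac1{a_{i+1}^2}\ge\frac{\kappa_0}2.\tag{17}$$
The first inequality gives $\sum_{i=j_1}^jha_i\le C\sqrt{h/\Lambda_3}$. Also, $\sum_{i\le j}a_i^4\le1/\kappa_0$ by (16). Iterating (8) from $j_1$ yields
$$m_{j+1}\le e^{C_0/\kappa_0}\Big(\sqrt{\Lambda_1h}+C\sqrt{h/\Lambda_3}\Big)\le\sqrt{\Lambda_2h}$$
for large $\Lambda_3$. This proves the claim.

By the second inequality in (17), this phase lasts at most $4/(\kappa_0\Lambda_3h)$ steps. For large $\Lambda_3$, that is less than $\frac12(\tau-2/\lambda)J^*$. The phase therefore ends with $a_j^2>1-\delta$ before time $\tau J^*$. Hence
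$$\Pr[J_\delta\le\tau J^*]\ge K^{2-\lambda+o(1)}.$$
Letting $\lambda\downarrow2/\tau$ proves statement 1.

**Step 5: Restarts.** Given the received signal, the runs are independent. By statement 1, the number that detect by time $\tau J^*$ is binomial with mean $K^{r+2-2/\tau+o(1)}$. This mean tends to zero for $\tau<2/(2+r)$ and to infinity for $2/(2+r)<\tau<1$. Statement 2 follows. ∎
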